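# Exact minimax risk of box-car deconvolution in a periodic setting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a periodic function from its convolution with a box-car, observed in white noise, over Besov balls and under $L^p$ loss, $1<p<\infty$. Earlier results give rates of convergence; we determine the risk up to a factor $1+o(1)$. (a) In the dense zone, and for badly approximable widths, the normalised minimax risk is asymptotically a continuous function of a planar lattice which moves along the geodesic flow. It is asymptotically periodic in $\log n$ for quadratic irrational widths. For a random width with a density it has a non-degenerate limit law. (b) In the sparse zone the risk has an exact constant, given by an extremal problem on $\mathbb R\times\mathbb Z$, under a Diophantine condition which is sharp up to its endpoint. (c) For badly approximable widths, one estimator which does not know the smoothness class attains the best adaptive constant throughout the dense zone, and the minimax order in the sparse zone. The boundary between the two zones is not treated.

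*Key Words and Phrases.* Adaptive estimation, deconvolution, Diophantine approximation, exact constants, space of lattices.

## 1 Box-car deconvolution in white noise

Consider the observation
$$Y_n(dt)=f\star g(t)\,dt+\varepsilon W(dt),\qquad t\in T=\mathbb R/\mathbb Z,\quad \varepsilon=n^{-1/2},\tag{1}$$
where $W$ is white noise and $g$ is the periodised box-car $(2a)^{-1}\mathbb I_{[-a,a]}$. Write $\alpha=2a$ for its width. In the Fourier domain, (1) reads
$$y_l=g_lf_l+\varepsilon z_l,\qquad g_l=\frac{\sin\pi l\alpha}{\pi l\alpha}.$$
The target $f$ lies in a ball of the Besov space $B^s_{q,r}(T)$, and the error is measured by $[\![\hat f-f]\!]$, where $[\![X]\!]=(\mathbb E\|X\|_p^p)^{1/p}$. Put $d=(1/q-1/p)_+$.

Johnstone, Kerkyacharian, Picard & Raimondo (2004), [JKPR] below, analysed the wavelet estimator WaveD when $a$ is badly approximable (BA); this is their assumption (A2). For $s\ge1/q$ and a restricted range of $r$, their Proposition 1 bounds its error by a multiple of
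$$\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+4}}\ \text{ if } s\ge 2pd,\qquad \Big(\frac{\log n}{n}\Big)^{\frac{s-d}{2(s+2-1/q)}}\ \text{ if } s<2pd.\tag{2}$$
(The exponents printed in the 2003 version apply to $\sqrt{\log n/n}$, as its Theorem 1 shows.) We replace these upper bounds by asymptotic equalities. The elbow turns out to lie at
$$s_1=\frac{4pd}{p+2}$$
rather than at $2pd$. We call $s>s_1$ the *dense zone* and $d<s<s_1$ the *sparse zone*.

**Comments** 1. The closest earlier work is Johnstone & Raimondo (2004). For $L^2$ loss on ellipsoids and hyperrectangles, they found the order of the minimax risk for BA widths, and logarithmic deviations from it for almost all widths. Kerkyacharian, Picard & Raimondo (2007) extended (2) to almost all widths, up to logarithms. Several channels are treated by Pensky & Sapatinas (2011) and Kulik, Sapatinas & Wishart (2015). These results concern rates; we know of no earlier exact asymptotics for (1).

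2. The classical dense-zone constants of Pinsker (1980) and Donoho & Johnstone (1998) arise from averaging over a growing number of coordinates. Here the difficulty sits, up to a small error, in a bounded number of frequencies. A whole Gaussian experiment survives in the limit, and it changes with $n$.

3. Several tools are borrowed. Renormalisation and optimal recovery come from Donoho & Low (1992), Korostelev (1993) and Donoho (1994), and spike priors from Donoho & Johnstone (1994). The form of the adaptation result follows the pointwise theory of Lepski (1990), Brown & Low (1996), Lepski & Spokoiny (1997) and Tsybakov (1998). The lattices are those of Dani (1985); see Dolgopyat & Fayad (2020) for their use with small denominators. We also use Bochner–Fejér kernels (Besicovitch 1932), concentration-compactness (Lions 1984), and inversion by sums of shifts (compare Belomestny & Goldenshluger 2019).

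4. Our constants are values of fixed limit problems, and we have no closed form for them. We do not consider the smooth kernels (A1) of [JKPR].

Section 2 defines the limit problems and section 3 the estimators. The results are stated in section 4 and proved in sections 5 and 6.

## 2 Preliminaries

### 2.1 Target functions

Throughout, $1<p<\infty$, $1\le q,r\le\infty$, $s>d$, and $m>s$ is an integer. Let $F$ be a function on a measure space on which $\mathbb R$ acts by measure-preserving translations. With $\Delta_hF=F(\cdot+h)-F$, put
$$\omega(F,t)=\sup_{|h|\le t}\|\Delta_h^mF\|_q,\qquad |F|_{(t_0)}=\big\|t^{-s}\omega(F,t)\big\|_{L^r((0,t_0),\,dt/t)}.$$
On $T$, $|f|_{(1)}$ is the seminorm used in [JKPR]. Our object is
$$R_n=\inf_{\hat f}\sup_{f\in B(L)}[\![\hat f-f]\!],\qquad B(L)=\{f\in L^q(T):|f|_{(1)}\le L\}.$$
The loss is convex, so randomised estimators may be allowed.

We use a standard consequence of Jackson's inequality. Let $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$. On a circle of any length, the operator $\chi_M$ which multiplies the coefficient at frequency $\xi$ by $\chi(\xi/M)$ satisfies
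$$\|\chi_MF\|_q\le C_\chi\,\omega(F,1/M).\tag{3}$$
In particular $\|\chi_Mf\|_q\le CLM^{-s}$ and $|f_l|\le CL|l|^{-s}$ on $B(L)$.

### 2.2 Widths and lattices

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. We say that $\alpha$ has *type* $\kappa\ge1$ if $\|l\alpha\|\ge c|l|^{-\kappa}$ for all $l\neq0$. Type 1 means BA. For $\alpha$ of type $\kappa$, the integers with $\|l\alpha\|\le\delta$ include $0$ and are $c'\delta^{-1/\kappa}$-separated. Hence
$$\#\{0<|l|\le M:\|l\alpha\|\le\delta\}\le CM\delta^{1/\kappa}.\tag{4}$$

Let $\mathcal L$ be the space of lattices of covolume one in $\mathbb R^2$, with Haar probability $\mu$. By Mahler's criterion, a subset is relatively compact if and only if its non-zero vectors stay away from the origin. Define
$$\Lambda(\alpha,N)=\{(l/N,\;N(l\alpha-k)):l,k\in\mathbb Z\}\in\mathcal L.$$
Varying $N$ applies the geodesic flow $\operatorname{diag}(1/N,N)$, which preserves $\mu$. We need the equidistribution of expanding horocycles (Marklof & Strömbergsson 2010, section 5). If $\nu$ is an absolutely continuous probability and $\Phi$ is bounded and continuous, then
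$$\int\Phi(\alpha,\Lambda(\alpha,N))\,d\nu(\alpha)\to\iint\Phi\,d\nu\,d\mu\qquad(N\to\infty).\tag{5}$$

### 2.3 Two limit problems

*The dense problem.* For $\Lambda\in\mathcal L$ let $T_\Lambda=\mathbb R^2/\Lambda^*$, where $\Lambda^*$ is the dual lattice. Translations act on the first coordinate only. The characters of $T_\Lambda$ are indexed by $\lambda=(u,v)\in\Lambda$. Let $\Theta(\Lambda)$ be the set of real trigonometric polynomials $G$ on $T_\Lambda$ with $|G|_{(\infty)}\le1$ and $G_\lambda=0$ whenever $u=0$. We observe
$$X_\lambda=|v/u|\,G_\lambda+z_\lambda,\qquad\lambda\in\Lambda,\ u\ne0,\tag{6}$$
where the $z_\lambda$ are the Fourier coefficients of white noise on $T_\Lambda$. With loss in $L^p(T_\Lambda)$, define
$$\mathcal C(\Lambda)=\inf_{\hat G}\sup_{G\in\Theta(\Lambda)}[\![\hat G-G]\!].$$

*The sparse problem.* Consider finite families $\phi=(\phi_1,\dots,\phi_I)$ of functions in $C_c^\infty(\mathbb R\times\mathbb Z)$. We view $\phi$ as one function on $\mathbb R\times\mathbb Z\times\{1,\dots,I\}$, with Lebesgue and counting measures. Translations and derivatives act on the real variable, and $\nabla\phi_i(x,k)=\phi_i(x,k+1)-\phi_i(x,k)$. Define
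$$\mathcal A=\sup\Big\{\|\phi'\|_p:\ I\ge1,\ |\phi'|_{(\infty)}\le1,\ \max_i\|\nabla\phi_i\|_2\le1\Big\}.\tag{7}$$

## 3 Deconvolution by blocks

### 3.1 Blocks

Fix even smooth functions $\chi$ and $\chi^0$ with values in $[0,1]$, supported in $1/2\le|x|\le2$ and $|x|\le2$ respectively, such that
$$\sum_{i\in\mathbb Z}\chi(2^{-i}x)^2=1\quad(x\ne0),\qquad \chi^0(x)^2+\sum_{i\ge1}\chi(2^{-i}x)^2=1.$$
A *block* $P$ is the Fourier multiplier
$$P(l)=\chi(l/M)\,\chi(\|l\alpha\|/\delta),$$
where either factor may be replaced by $\chi^0$. Thus frequencies are sorted both by size and by closeness to a zero of the transfer function. Let $D$ be the number of $l$ with $P(l)\ne0$. When $g_l\neq0$ on the block, put
$$\tilde P(x)=\sum_lP(l)\frac{y_l}{g_l}e^{2\pi ilx},\qquad\sigma^2=\varepsilon^2\sum_l\frac{P(l)^2}{g_l^2}.$$
Then $\tilde P(x)\sim N(Pf(x),\sigma^2)$ for each $x$. For $\tau\ge1$, let $\hat P(x)=\operatorname{sign}(\tilde P(x))(|\tilde P(x)|-\tau\sigma)_+$.

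### 3.2 A pilot estimator

For irrational $\alpha$, take the non-empty blocks with both factors $\chi$ and with $M=2^i$, $\delta=2^{-j}$, $i,j\ge0$. Set
$$\tau^2=4p(i+j+1),\qquad \bar f=y_0+\sum_PP\hat P.\tag{8}$$
Since $f=f_0+\sum P^2f$, the error is $\varepsilon z_0+\sum Pe_P$, where $e_P=\hat P-Pf$.

### 3.3 The adaptive estimator

Let $n$ be large and $H=\log\log n$. For dyadic $M\in[1,n]$ put
$$\mathcal W_M=\{l:\ M/H\le|l|\le MH,\ \|l\alpha\|\le H/M\}.$$
Let $\hat M$ be the largest such $M$ with
$$\Big(\sum_{l\in\mathcal W_M}|y_l|^2\Big)^{1/2}>\varepsilon\big(\sqrt{4p\log M}+H^2\big),\tag{9}$$
and $\hat M=1$ if there is none. We switch off the thresholding gradually around $\hat M$. With the blocks of (8), let
$$w_M=\min\Big\{1,\Big(2-\frac{\log(M/\hat M)}{\log H}\Big)_+\Big\},\qquad f^*=y_0+\sum_PP\big[(1-w_M)\hat P+w_M\tilde P\big].\tag{10}$$
This estimator uses only $n$, $\alpha$ and $p$.

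## 4 Asymptotic theory

### 4.1 The dense zone

**Theorem 1.** *Let $s>s_1$ and $N=(L/\alpha\varepsilon)^{1/(s+2)}$. The function $\mathcal C$ is finite, positive and continuous on $\mathcal L$. For every compact $\mathcal K\subset\mathcal L$ and every $\alpha_0>0$,*
$$R_n=LN^{-s}\big\{\mathcal C(\Lambda(\alpha,N))+o(1)\big\}\qquad(N\to\infty),$$
*uniformly over $(n,\alpha,L)$ with $\alpha\ge\alpha_0$ and $\Lambda(\alpha,N)\in\mathcal K$.*

**Corollary 1.** *Let $s>s_1$, fix $L$, and put $X_n=R_n/(LN^{-s})$, which is a multiple of $n^{s/(2s+4)}R_n$.*

*(a) If $a$ is BA, then $X_n=\mathcal C(\Lambda(\alpha,N))+o(1)$ as $n\to\infty$.*

*(b) If $a$ is a quadratic irrational, then $X_n=\Pi(\log n)+o(1)$ for a continuous, positive, periodic function $\Pi$.*

*(c) If $a$ is random with a density, then $X_n$ converges in law to $\mathcal C(\Lambda)$, $\Lambda\sim\mu$. This law does not depend on the density and has unbounded support.*

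*(d) Let $\alpha$ be irrational, and let $A\in[1,\infty]$ be the upper limit of its partial quotients. With positive constants independent of $\alpha$,*
$$\liminf X_n\le C,\qquad\limsup X_n\ge cA^{s/(s+2)}.$$

**Remarks** 1. For irrational $a$, $X_n$ is therefore bounded exactly when $a$ is BA. It has no limit once $A$ is large enough, and in particular for almost every $a$. So in general there is no analogue of Pinsker's constant. We do not prove that $\Pi$ is non-constant when $A$ is small.

2. For ellipsoids and almost every $a$, the unboundedness of $X_n$ is due to Johnstone & Raimondo (2004).

### 4.2 The sparse zone

Let $q<p$ and put
$$\beta=s+\frac32-\frac1q,\qquad s_\kappa=\frac{(\kappa+1)d}{\kappa-1/2+1/p}.$$
For $\kappa=1$ this agrees with the definition of $s_1$.

**Theorem 2.** *Let $\alpha$ have type $\kappa$ and let $d<s<s_\kappa$. Then $0<\mathcal A<\infty$ and*
$$R_n=(1+o(1))\,\mathcal A\,L\Big(\frac{\alpha^2\log n}{\beta L^2n}\Big)^{\frac{s-d}{2\beta}}.\tag{11}$$
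*If instead $s>s_\kappa$ and $\|l\alpha\|\le l^{-\kappa}$ for infinitely many $l\geq1$, then along a subsequence $R_n$ exceeds $n^{-(s-d)/(2\beta)}$ by a power of $n$.*

**Remarks** 1. Almost every $a$, and by Roth's theorem every algebraic irrational, has type $\kappa$ for all $\kappa>1$. For these widths (11) holds throughout the sparse zone, with the same $\mathcal A$.

2. The exponent in (11) corresponds to degree of ill-posedness $1$, whereas (2) uses $3/2$. Theorems 1 and 2 improve (2) by a power of $n$ whenever $s<2pd$ and $s\neq s_1$.

### 4.3 Exact adaptation

The estimators behind Theorems 1 and 2 know the ball, whereas WaveD does not. The adaptive benchmark is
$$\Omega_n=\sup\{\|f\|_p:\ f\in B(L),\ \|g\star f\|_2\le\lambda_n\},\qquad\lambda_n^2=\frac{2p\log n}{(s+2)\,n}.$$

**Theorem 3.** *Let $a$ be BA.*

*(a) On every ball with $s>s_1$, the estimator (10) satisfies*
$$\sup_{f\in B(L)}[\![f^*-f]\!]=(1+o(1))\,\Omega_n,\qquad \Omega_n\asymp(\log n/n)^{s/(2s+4)}.$$

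*(b) Any estimator whose error at $f=0$ is at most $n^{-1/2+o(1)}$ has maximal error at least $(1-o(1))\Omega_n$ on every such ball.*

*(c) On every ball with $d<s<s_1$, the maximal error of $f^*$ is $O(R_n)$.*

**Remark.** The condition in (b) holds for every estimator which attains the rate $n^{-s/(2s+4)+o(1)}$ for arbitrarily large $s$, because $0$ belongs to every ball. WaveD and $f^*$ are examples. Thus the logarithm in the first bound of (2) is the price of adaptation, and $f^*$ pays it with the smallest possible constant.

## 5 Proofs

**Outline.** We first bound the errors of single blocks. In each proof a filter then splits $f$ into a main part, which is compared with a limit problem, and a remainder, which the block estimators recover with small error. Below, $\gamma>0$ is a small constant and $U=M/N$. Bounds are uniform over $f\in B(L)$.

**(C1)** Every block has a kernel with $L^1$ norm at most $C$. If its first factor is $\chi$, put $b=LM^{-s}$. Then $\|Pf\|_p\le CbD^d$ and, for $(1-q/p)_+\le\vartheta\le1$,
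$$[\![e_P]\!]\le Cb\min\{D^d,(\tau\sigma/b)^\vartheta\}+C\sigma e^{-\tau^2/2p}.\tag{12}$$

**(C2)** In the setting of Theorem 1, there is an estimator $\check f$ with $\check f-f=\sum_{i,j\ge0}P_{ij}e_{ij}$ and $[\![e_{ij}]\!]\le CLN^{-s}2^{-\gamma(i+j)}$. The frequencies of the block $P_{ij}$ satisfy $|l|\le C2^iN$ and $\|l\alpha\|\le C2^j/N$.

**(C3)** Let $\alpha$ be BA and put $V=M\delta$. The blocks of (8) have $V\ge c$ and $\sigma\le C\varepsilon M^2V^{-1/2}$. If $s>s_1$ and $LN^{-s-2}=\varepsilon\sqrt{\log n}$, then
$$[\![e_P]\!]\le CLN^{-s}\big(\min(U,U^{-1})/V\big)^\gamma,$$
apart from terms whose total is $O(\varepsilon)$.

**(C4)** In the setting of (11), let $LN^{-\beta}=\alpha\varepsilon\sqrt{\beta^{-1}\log n}$. For each $M$, the blocks of (8) satisfy
$$\sum_\delta[\![e_P]\!]\le CLN^{d-s}\min(U,U^{-1})^\gamma,$$
apart from terms whose total is $O(\varepsilon)$.

We also use the two-point bound obtained by testing $0$ against a multiple of $\cos2\pi lx$:
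$$R_n\ge c\min\{L|l|^{-s},\ \varepsilon/|g_l|\},\qquad l\neq0.\tag{13}$$

### 5.1 The claims

*Proof of (C1).* The first factor of $P$ has a kernel bounded in $L^1$, by periodisation. The second is $k(l\alpha)$, where $k$ is a bounded Lipschitz function on $T$ with $\|k\|_2\|k'\|_2\le C$. Its Fourier coefficients satisfy
$$\sum|k_j|\le|k_0|+C(\|k\|_2\|k'\|_2)^{1/2}\le C.$$
So the second factor is the operator $\sum k_j\,(\text{translation by }j\alpha)$, and the $L^1$ bound follows. The kernel of $P$ is also bounded pointwise by $D$. Now (3), with a window equal to one on the support of $\chi$, and Young's inequality give $\|Pf\|_q\le Cb$ and $\|Pf\|_p\le CbD^d$.

Write $\tilde P(x)=Pf(x)+\sigma Z$. Soft thresholding is 1-Lipschitz, so truncating $Z$ at $\pm\tau$ gives
$$|e_P(x)|\le\min(|Pf(x)|,2\tau\sigma)+\sigma(|Z|-\tau)_+.$$
The first term is at most $|Pf|$ and at most $|Pf|^{1-\vartheta}(2\tau\sigma)^\vartheta$, where $(1-\vartheta)p\le q$. The second has $p$-th moment at most $C\sigma^pe^{-\tau^2/2}$. □

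For (C2) and (C3) we need an elementary inequality. If $s>s_1$, there is an admissible $\vartheta$ with
$$U^{-s}\min\{V^d,(U^{s+2}V^{-1/2})^\vartheta\}\le(UV)^{-2\gamma},\qquad U,V\ge1.\tag{14}$$
Indeed, bound the minimum by a geometric mean with weight $t$ on the second term. The exponents of $U$ and $V$ become $-s+t\vartheta(s+2)$ and $(1-t)d-t\vartheta/2$. If $d=0$, take $\vartheta=1$ and $t$ small. If $d>0$, take $\vartheta=qd$. At $t=2/(q+2)$ the second exponent vanishes, and the first is negative exactly when $s>s_1$. Now increase $t$ slightly.

*Proof of (C2).* Choose $c$ so that no lattice in $\mathcal K$ has a non-zero vector in $[-2c,2c]^2$. Let $P_{ij}$ have $M=c2^iN$ and $\delta=c2^j/N$, with first factor $\chi^0$ if $i=0$ and second factor $\chi^0$ if $j=0$. Then $\sum P_{ij}^2$ is the identity.

A frequency $l$ gives a lattice point $(l/N,\pm N\|l\alpha\|)$, so $D\le C2^{i+j}$ by packing. Measure errors in units of $LN^{-s}=\alpha\varepsilon N^2$. For $j\ge1$, the bound $|g_l|\ge2\|l\alpha\|/(\pi\alpha|l|)$ gives $\sigma\le C2^{(3i-j)/2}$. We estimate $P_{ij}f$ as follows.

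- If $i=0$, use $\tilde P_{0j}$. The error is at most $C2^{-j/2}$ for $j\ge1$. The block $P_{00}$ contains only $l=0$ and has error $O(N^{-2})$.
- If $i\ge1$ and $j=0$, use $0$. The error is at most $C2^{-i(s-d)}$.
- If $i,j\ge1$, use $\hat P_{ij}$ with $\tau^2=4p(i+j+1)$. Apply (12), and (14) with $U=2^i$, $V=2^{i+j}$.

Let $\check f$ be the sum of the $P_{ij}$ applied to these estimates. □

*Proof of (C3) and (C4).* By (4), the blocks of (8) satisfy
$$1\le D\le CM\delta^{1/\kappa},\qquad\sigma\le C\varepsilon M\delta^{-1}D^{1/2}.$$
Hence the last terms in (12) sum to $O(\varepsilon)$. Also $j\le\kappa i+C$, so $\tau^2\le C(1+\log_+U)\log n$.

For (C3), $\kappa=1$ gives the bounds on $V$ and $\sigma$, and
$$\tau\sigma/b\le C(1+\log_+U)^{1/2}U^{s+2}V^{-1/2}.$$
Use (12) with $\vartheta=1$ if $U\le1$, and (14) if $U>1$.

For (C4), put $z=\delta^{1/\kappa}$ and use units of $LN^{d-s}$. If $U>1$, the first term in the minimum in (12) gives $CU^{d-s}z^d$, which suffices. If $U\le1$, taking $\vartheta=qd$ gives
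$$CU^{d-s}\min\{z^d,(U^\beta z^{1/2-\kappa})^{qd}\}.$$
The two terms cross at $z^{\kappa-1/2+1/q}=U^\beta$. Summing the two geometric series in $\delta$ gives $CU^{d-s+d\beta/(\kappa-1/2+1/q)}$. This exponent is positive exactly when $s<s_\kappa$. □

### 5.2 Proof of Theorem 1

Divide $f$ by $LN^{-s}$, and $y_l$ by $\pm\varepsilon$ according to the sign of $g_l$. The ball becomes $B(N^s)$ and the data become $\gamma_lf_l+z_l$, with $\gamma_0=\alpha N^2$ and
$$\gamma_l=\frac{N|\sin(\pi v/N)|}{\pi|u|}\le\Big|\frac vu\Big|\qquad\text{for }(u,v)\in\Lambda(\alpha,N),\ u=l/N\ne0.\tag{15}$$
So $X=R_n/(LN^{-s})$ depends only on $(\alpha,N)$. By (13),
$$X\ge c\min\{|u|^{-s},|u/v|\}\quad\text{for all such }(u,v).\tag{16}$$

It suffices to show that $X\to\mathcal C(\Lambda)$ along every sequence with $N\to\infty$, $\alpha\ge\alpha_0$ and $\Lambda(\alpha,N)\to\Lambda$. Indeed, by (5) every $\Lambda$ is such a limit. Then $\mathcal C$ is finite by (C2), positive by (16), and continuous by a diagonal argument. Uniformity follows by compactness.

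**Passing to the torus.** Fix such a sequence, and choose bases of $\Lambda(\alpha,N)$ converging to a basis of $\Lambda$. For $j\in\mathbb Z^2$, let $(u_N(j),v_N(j))$ and $(u(j),v(j))$ be the vectors with coordinates $j$. Put $l(j)=Nu_N(j)\in\mathbb Z$. The basis identifies $T_\Lambda$ with $T^2$. To a trigonometric polynomial $G=\sum G_je^{2\pi ij\cdot y}$ we associate
$$G^\flat(x)=\sum G_je^{2\pi il(j)x},\qquad x\in T.$$
Lemma 1 in the appendix compares the norms of $G$ and $G^\flat$. By (15), $\gamma_{l(j)}\to|v(j)/u(j)|$ if $u(j)\ne0$, and $\gamma_{l(j)}\to\infty$ otherwise.

Let $\Phi_J$ be the product Fejér kernel on $T^2$, with coefficients $\hat\Phi_J(j)=(1-|j_1|/J)_+(1-|j_2|/J)_+$. Let $K$ be convolution on $T$ with $\Phi_J^\flat$. For large $N$ the frequencies $l(j)$, $|j|_\infty\le J$, are distinct, and $\Phi_J^\flat$ is a probability density. Thus $K$ contracts $L^p$ and preserves every ball $B(L)$.

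Suppose that the frequencies of a block satisfy $|l|\le AN$ and $\|l\alpha\|\le A/N$. They are then of the form $l(j)$ with $|j|_\infty\le C_A$, and so
$$\limsup_{N}\|(\mathrm{Id}-K)P\|_{L^p\to L^p}\le C_A/J.\tag{17}$$
For every block this norm is at most $C$.

We shall twice use the following observation. If all candidate parameters have $L^p$ norm at most $A$, replacing an estimate of norm above $2A$ by $0$ never increases the loss. The loss is then bounded, so risks pass to the limit under convergence in total variation.

**Lower bound.** Let $S\subset\Theta(\Lambda)$ be finite. By Lemma 1 there are constants $c_N\to1$ such that $c_NG^\flat\in B(N^s)$ for all $G\in S$. Given an estimator $\hat f$, write $K\hat f=\hat G^\flat$. Take $J$ so large that it exceeds the degrees in $S$ and $\|\Phi_J\star G-G\|_p\le\eta$ on $S$. Lemma 1 gives
$$\|\hat G-G\|_p\le(1+o(1))\|\hat f-c_NG^\flat\|_p+\eta+o(1).$$
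The observations at the finitely many frequencies $l(j)$ used by $S$ are sufficient. Their laws converge in total variation to those in (6). Hence $\liminf X$ is at least the minimax risk of (6) over $S$.

Let $\mathcal C_0$ be the supremum of these risks over finite $S$; it is finite by (C2). We show that $\mathcal C_0=\mathcal C(\Lambda)$. All the laws in (6) are equivalent to the law $\mathbb P_0$ under $G=0$. For $G\in\Theta(\Lambda)$, consider the set of estimators in the reflexive space $L^p(\mathbb P_0\otimes dy)$ whose error at $G$ is at most $\mathcal C_0+\eta$. It is convex, and closed by Fatou's lemma, hence weakly closed. For $G=0$ it is weakly compact. These sets have the finite intersection property, so they have a common point. Therefore $\liminf X\ge\mathcal C(\Lambda)$.

**Upper bound.** Estimate $(\mathrm{Id}-K)f$ by $(\mathrm{Id}-K)\check f$. By (C2), (17) and dominated convergence, the error tends to zero as $N\to\infty$ and then $J\to\infty$.

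Next write $Kf=G^\flat$, where $G_j=\hat\Phi_J(j)f_{l(j)}$. Split $G=G^0+G^1$, where $G^0$ contains the coefficients with $u(j)=0$. There $\gamma_{l(j)}\to\infty$, so the unbiased estimator of $(G^0)^\flat$ has error $o(1)$.

By Lemma 1(iii), $G^1$ has bounded coefficients, and $c_NG^1\in\Theta(\Lambda)$ for some deterministic $c_N\to1$, $c_N\le1$. For $u(j)\ne0$, multiply the observation at $l(j)$ by $c_N\hat\Phi_J(j)\le1$, and add independent noise to restore unit variance. Use pure noise where $\hat\Phi_J(j)=0$. The result is
$$\gamma_{l(j)}\,c_NG^1_j+z_j'.$$
Uniformly in $f$, its law is within $o(1)$ in total variation of (6) with parameter $c_NG^1$. A nearly minimax estimator for (6) therefore gives $\hat G$ with
$$[\![\hat G-G^1]\!]\le\mathcal C(\Lambda)+\eta+o(1).$$

As $G^1$ ranges over a bounded set in a fixed finite-dimensional space, we can choose $J'$ with $\|\Phi_{J'}\star G^1-G^1\|_p\le\eta$. By Lemma 1(i), $(\Phi_{J'}\star\hat G)^\flat$ estimates $(G^1)^\flat$ with error at most $\mathcal C(\Lambda)+2\eta+o(1)$. Adding the three estimators gives $\limsup X\le\mathcal C(\Lambda)$. □

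### 5.3 Proof of Corollary 1

(a) For BA $\alpha$, a non-zero vector of $\Lambda(\alpha,N)$ has either $|uv|\ge c$, or $u=0$ and $|v|\ge N$. So the lattices stay in a compact set.

(b) Let a prime denote conjugation in $\mathbb Q(\alpha)$, and put
$$\Lambda_0=\{(-v'/(\alpha-\alpha'),\,v):v\in\mathbb Z+\mathbb Z\alpha\}.$$
For $v=l\alpha-k$ we have $l=(v-v')/(\alpha-\alpha')$. Hence $\Lambda(\alpha,N)$ is the image of $\operatorname{diag}(1/N,N)\Lambda_0$ under the shear
$$(u,v)\mapsto\big(u+N^{-2}v/(\alpha-\alpha'),\,v\big),$$
which tends to the identity. Some unit $\eta>1$ of norm one preserves $\mathbb Z+\mathbb Z\alpha$, and then $\operatorname{diag}(1/\eta,\eta)\Lambda_0=\Lambda_0$. Continuity of $\mathcal C$ gives the claim, with period $(2s+4)\log\eta$.

(c) Here $N$ is a deterministic sequence times $\alpha^{-1/(s+2)}$. By (5) and the invariance of $\mu$, $\Lambda(\alpha,N)$ converges in law to $\mu$, and in particular is tight. Theorem 1 shows that $X_n-\mathcal C(\Lambda(\alpha,N))\to0$ in (outer) probability. Passing to the limit in (16) shows that $\mathcal C$ is unbounded, and $\mu$ has full support.

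(d) Let $a_k$ be the partial quotients of $\alpha$ and $l_k$ the denominators of its convergents. Recall (Khinchin 1992) that $\|l\alpha\|>1/(2l_k)$ for $0<|l|<l_k$, and that $\|l_k\alpha\|<1/(a_{k+1}l_k)$.

Choose $n$ with $N\sim l_k$. Eventually all non-zero vectors of $\Lambda(\alpha,N)$ have sup norm at least $1/3$, and Theorem 1 gives the first bound. Next choose $n$ with $N\sim l_ka_{k+1}^{1/(s+2)}$. The vector with $u=l_k/N$ and $|v|=N\|l_k\alpha\|$ has $|u/v|\ge a_{k+1}u^2$, and (16) gives the second bound. □

### 5.4 Proof of Theorem 2

For the last assertion, take $n\asymp l^{2(s+1+\kappa)}$ in (13). This gives $R_n\ge cn^{-s/(2(s+1+\kappa))}$, and $s/(s+1+\kappa)<(s-d)/\beta$ exactly when $s>s_\kappa$.

To prove (11), take $N$ as in (C4). Put $\theta=\alpha N$ and $T_N=\mathbb R/N\mathbb Z$, with Lebesgue measure. Write $f(x)=LN^{1/q-s}F(Nx)$. The constraint becomes $|F|_{(N)}\le1$, and errors are measured in units of $LN^{d-s}$. After a translation, we observe
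$$\mathcal IF(x)=\int_x^{x+\theta}F$$
in white noise on $T_N$ of level $\varsigma=(\beta/\log n)^{1/2}\sim(2\log N)^{-1/2}$. We must show that the minimax risk tends to $\mathcal A$.

**Lower bound.** Take $\phi$ admissible in (7), with non-zero components, and multiply it by $1-\eta$. Let its support lie in $|x|,|k|\le S$. For $y\in T_N$ define
$$\phi_i^y(x)=\sum_k\phi_i(x-y-k\theta,k),$$
periodised on $T_N$. Then $\mathcal I(\phi_i^y)'=(\nabla\phi_i)^y$.

Fix a large $t_0$, and let $E^y$ be the union of the intervals $y+k\theta+[-S-mt_0,S+mt_0]$, $|k|\le S+1$. For large $N$ these intervals are disjoint, since $N\|k\alpha\|\to\infty$ for $k\neq0$. A greedy choice gives at least $cN$ points $y$ with disjoint sets $E^y$. Divide these points into $I$ groups of nearly equal size. Draw $y_i$ uniformly from group $i$, independently, and put $F=\sum_i(\phi_i^{y_i})'$.

We have $\omega(F,t)=\omega(\phi',t)$ for $t\le t_0$, and $\omega(F,t)\le2^m\|\phi'\|_q$ for all $t$. So $|F|_{(N)}\le1-\eta+Ct_0^{-s}\le1$ when $t_0$ is large.

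In group $i$ the candidate signals are orthogonal, and their signal-to-noise ratio $\varrho=\|\nabla\phi_i\|_2/\varsigma$ satisfies $\varrho\to\infty$ and $\varrho\le(1-\eta+o(1))\sqrt{2\log N}$. Let $\pi_y$ be the posterior probability of position $y$. With independent standard normal variables $Z_y$,
$$\pi_{y_i}\le\exp\Big\{\varrho\Big(\varrho+Z_{y_i}-\max_{y\ne y_i}Z_y\Big)\Big\}\to0\quad\text{in probability}.$$

For real $t,b$ and $0\le w\le\eta^p/2$,
$$(1-w)|t|^p+w|t-b|^p\ge(1-\eta)^pw|b|^p,$$
as one sees by separating $|t|\le\eta|b|$ from $|t|>\eta|b|$. Apply this pointwise on each $E^y$, with $w=\pi_y$. The Bayes risk for the loss $\|\cdot\|_p^p$ is at least
$$(1-\eta)^p\sum_i\|\phi_i'\|_p^p\,\mathbb P(\pi_{y_i}\le\eta^p/2)\to(1-\eta)^p\|\phi'\|_p^p.$$
This proves the lower bound. Together with (C4) it shows that $\mathcal A<\infty$, while $\mathcal A>0$ is clear.

**Upper bound.** Fix a smooth $\Gamma$ with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $J\ge1$, let $Q$ be the multiplier $\Gamma(J^{-1}\log|\xi|)$ on $T_N$, where $\xi=l/N$.

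The operators $(\mathrm{Id}-Q)P$ are uniformly bounded on $L^p$, and vanish when $|\log U|\le J-1$. By (C4), the pilot (8) estimates $(\mathrm{Id}-Q)F$ with an error tending to zero as $n\to\infty$ and then $J\to\infty$.

It remains to estimate $G=QF$. Lemma 2 gives $|G|_{(N)}\le1+C/J$. Let $\phi$ be the primitive of $G$ with mean zero, so that $\mathcal IG=\phi(\cdot+\theta)-\phi$. By (3) and Bernstein's inequality, $\phi$ and each of its derivatives are bounded in $L^q\cap L^\infty$, uniformly in $n$ and $F$ for fixed $J$.

Applying $Q$ to the data gives $Z=\mathcal IG+\varsigma\zeta$. Here $\zeta$ is a smooth stationary Gaussian process. Its covariance operator is at most the identity, and $\zeta(x)$, $\zeta'(x)$ have bounded variances. For a fixed integer $H$, telescoping gives
$$\tilde G(x):=-\sum_{k=0}^{H-1}\Big(1-\frac kH\Big)Z'(x+k\theta)=G(x)-\bar G(x)+\varsigma\zeta_H(x),$$
where $\bar G=H^{-1}\sum_{k=1}^HG(\cdot+k\theta)$ and $\zeta_H$ is centred Gaussian with bounded variance.

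For 1-separated points $x_i$,
$$\sum_i|G(x_i)|^q\le C(\|G\|_q^q+\|G'\|_q^q).\tag{18}$$
For large $N$ this gives $\|\bar G\|_\infty\le C_JH^{-1/q}$. Since $\|\bar G\|_q\le C_J$, we obtain $\|\bar G\|_p\le C_JH^{-d}$.

Now let $S=\log\log n$ and
$$E_x=\bigcup_{|k|\le S}\big(x+k\theta+[-S,S]\big),\qquad\mathcal D=\{x:\|Z\|_{L^2(E_x)}>1+2\eta\}.\tag{19}$$
Our estimator of $G$ is $\tilde G\,\mathbb I_{\mathcal D}$. Its error is
$$-G\,\mathbb I_{\mathcal D^c}-\bar G\,\mathbb I_{\mathcal D}+\varsigma\zeta_H\mathbb I_{\mathcal D}.$$
The middle term has just been bounded.

*The noise term.* Put $q_1=\max(q,2)$. Hölder's inequality gives $\int\|\mathcal IG\|_{L^2(E_x)}^{q_1}dx\le CS^{q_1}$. So the set of $x$ with $\|\mathcal IG\|_{L^2(E_x)}>\eta$ has measure at most $C(S/\eta)^{q_1}$. It contributes $O(\varsigma^pS^{q_1})=o(1)$ to $[\![\varsigma\zeta_H\mathbb I_{\mathcal D}]\!]^p$.

At any other point, $x\in\mathcal D$ forces $\|\zeta\|_{L^2(E_x)}>(1+\eta)/\varsigma$. This norm is a 1-Lipschitz function of the white noise and has mean $O(S)$. By Gaussian concentration, the probability is at most $N^{-(1+\eta)^2+o(1)}$. Hölder's inequality then gives
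$$\mathbb E|\zeta_H(x)|^p\mathbb I_{\mathcal D}(x)\le N^{-1-\eta+o(1)},$$
whose integral over $T_N$ tends to zero.

*The undetected signal.* Let $\mathcal M=\{x:\|\mathcal IG\|_{L^2(E_x)}\le1+3\eta\}$. For $x\notin\mathcal M$, Markov's inequality gives $\mathbb P(x\notin\mathcal D)\le C\varsigma S/\eta\to0$. Hence, by Lemma 3 applied to any sequence of targets,
$$[\![G\,\mathbb I_{\mathcal D^c}]\!]\le\|G\,\mathbb I_{\mathcal M}\|_p+o(1)\le\mathcal A\max(1+3\eta,\,1+C/J)+o(1).$$
Let $n\to\infty$, then $H\to\infty$ and $\eta\to0$, and finally $J\to\infty$. □

### 5.5 Proof of Theorem 3

Take $N$ as in (C3) and put $\psi_n=LN^{-s}\asymp(\log n/n)^{s/(2s+4)}$. Since $\alpha$ is BA, some convergent denominator satisfies $l\asymp N$, and then $|g_l|\le CN^{-2}$. A multiple of $\cos2\pi lx$ shows that $\Omega_n\ge c\psi_n$. Also $\Omega_n$ is finite, because $s>d$.

**Proof of (b).** Choose $f\in B(L)$ with $\|g\star f\|_2\le(1-\eta)\lambda_n$ and $\|f\|_p\ge(1-2\eta)\Omega_n$. By Markov's inequality,
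$$\mathbb P_0(\|\hat f\|_p>\eta\Omega_n)\le n^{-p/(s+2)+o(1)}=\exp\{-(1+o(1))n\lambda_n^2/2\}.$$
The signal-to-noise ratio of $f$ is at most $(1-\eta)\sqrt n\lambda_n$. By the Neyman–Pearson lemma, the probability of the same event under $f$ tends to zero. So the error at $f$ is at least $(1-3\eta-o(1))\Omega_n$.

**Proof of (a) and (c).** Write
$$f^*-f=\varepsilon z_0+\sum_Pw_MP(\tilde P-Pf)+e,\qquad e=\sum_P(1-w_M)Pe_P.$$

*The unthresholded noise.* By (4), $\#\mathcal W_M\le CH^2$. On $\mathcal W_M$ we have $|g_l|\le CH^2M^{-2}$ and $|f_l|\le CLH^sM^{-s}$. So the signal in (9) has norm at most $CLH^{s+3}M^{-s-2}$. This is at most $\varepsilon H$ once
$$M\ge M_0=CH(L/\varepsilon)^{1/(s+2)}.$$
The noise in (9) has mean norm at most $C\varepsilon H$. Gaussian concentration therefore shows that (9) has probability at most $M^{-2p}$ for $M\ge M_0$ and large $n$. Consequently $\mathbb P(\hat M\ge M')\le CM'^{-2p}$ for all $M'\ge M_0$.

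By (C3), the values of $\sigma$ at scale $M$ sum to at most $C\varepsilon M^2$. The scales $M\le H^2M_0$ thus contribute at most $CH^6n^{-s/(2s+4)}$. For larger $M$, $w_M\ne0$ requires $M/H^2<\hat M\le n$. Truncating the Gaussian variable $\tilde P(x)-Pf(x)$ at $C\sigma\sqrt{\log n}$ gives
$$[\![w_M(\tilde P-Pf)]\!]\le C\sigma\sqrt{\log n}\,(M/H^2)^{-2}.$$
These scales contribute at most $C\varepsilon H^4(\log n)^{3/2}$. The whole sum is therefore $o(\psi_n)$.

If $s<s_1$, then $\psi_n=o(R_n)$ by Theorem 2, and $[\![e]\!]=O(R_n)$ by (C4). This proves (c). If $s>s_1$, then (C3) gives $[\![e]\!]=O(\psi_n)$. As this holds for all large $s$, the estimator $f^*$ satisfies the condition in (b). It follows that $\Omega_n\asymp\psi_n$, and that the lower bound in (a) holds.

*The constant.* It remains to prove $[\![e]\!]\le\Omega_n+o(\psi_n)$. Pass to a subsequence along which $\Lambda(\alpha,N)$ converges, and take $K$ as in section 5.2. Fix $0<\eta<1/4$. By (C3) and (17), we may fix $J$ so that
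$$[\![(\mathrm{Id}-K)e]\!]\le(\eta+o(1))\psi_n.$$

Since $\alpha$ is BA, the non-zero frequencies of $K$ satisfy $|l|\asymp N$ and $\|l\alpha\|\asymp1/N$. Call a block *central* if it contains one of them. Only central blocks enter $Ke$. Their number is bounded, and they satisfy
$$M\asymp N,\qquad\delta\asymp1/N,\qquad\|Pf\|_p=O(\psi_n),\qquad\sigma=o(\psi_n).$$
Since $|e_P|\le|Pf|+|\tilde P-Pf|$, an event of probability $o(1)$ contributes $o(\psi_n)$ to $[\![Ke]\!]$.

Let $\mathcal S$ be the set of frequencies of the central blocks; it has bounded cardinality. Put $\varrho^2=\sum_{l\in\mathcal S}|g_lf_l|^2$, and note that $\lambda_n^2\sim4p\varepsilon^2\log N$.

Suppose first that $\varrho>(1+\eta)\lambda_n$. Let $M_*\in(N/2,N]$ be dyadic. For large $n$ we have $\mathcal S\subset\mathcal W_{M_*}$, so (9) holds at $M_*$ with probability tending to one. Then $w_M=1$ on all central blocks, and $Ke=0$.

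Suppose next that $\varrho\le(1+\eta)\lambda_n$. By the Cauchy–Schwarz inequality, a central block satisfies
$$\|\tilde P\|_\infty\le\sigma\big(\varrho/\varepsilon+O_{\mathbb P}(1)\big),$$
while $\tau^2\sim8p\log_2N$. So with probability tending to one, $\hat P=0$ on all central blocks. Their weights $w_M$ differ by $O(1/\log H)$. Hence, for some random $w\in[0,1]$,
$$\|Ke+(1-w)K(f-f_0)\|_p=o(\psi_n).$$
The function $K(f-f_0)$ belongs to $B(L)$, and its convolution with $g$ has $L^2$ norm at most $\varrho$. Its $L^p$ norm is therefore at most $(1+\eta)\Omega_n$.

In both cases $[\![Ke]\!]\le(1+\eta)\Omega_n+o(\psi_n)$, uniformly in $f$. Let $\eta\to0$. □

## 6 Appendix

### 6.1 From the circle to the torus

We use the notation of section 5.2. On $T^2$, translation by $h$ multiplies $G_j$ by $e^{2\pi ihu(j)}$. Write $\omega^N$ and $|\cdot|^N_{(t)}$ for the modulus and seminorm obtained with $u_N(j)$ in place of $u(j)$.

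**Lemma 1.** *Fix $J$. For large $N$ the integers $l(j)$, $|j|_\infty\le J$, are distinct. Uniformly over polynomials $G$ of degree at most $J$:*

*(i) $\|G^\flat\|_t=(1+o(1))\|G\|_t$ for each $1\le t\le\infty$, and $N^{-s}|G^\flat|_{(1)}=(1+o(1))|G|^N_{(N)}$.*

*(ii) $|G|^N_{(N)}=|G|_{(\infty)}+o(1)\sum|G_j|$.*

*(iii) Suppose $G^\flat\in B(N^s)$, and let $G^1$ be the part of $G$ with $u(j)\ne0$. Then $G^1$ has bounded coefficients and $|G^1|_{(\infty)}\le1+o(1)$.*

*Proof.* A non-zero vector of $\Lambda(\alpha,N)$ with $u=0$ has length at least $N$. So $l(j)\ne0$ eventually for each fixed $j\ne0$, which gives distinctness by linearity.

(i) By Weyl's criterion, the curves $x\mapsto(l(1,0)x,\,l(0,1)x)$ equidistribute in $T^2$, and in particular become dense. The first assertion follows, uniformly on the unit sphere of a finite-dimensional space. Apply it to the differences of $G$ to get $\omega(G^\flat,t)=(1+o(1))\omega^N(G,Nt)$, uniformly in $t$. This gives the second assertion.

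(ii) Let $\eta=\max_{|j|_\infty\le J}|u_N(j)-u(j)|$, which tends to zero. Comparing the multipliers of $\Delta^m_h$ gives
$$|\omega^N(G,t)-\omega(G,t)|\le C\min(1,\eta t^m)\sum|G_j|.$$
The seminorms therefore differ by at most $C(\eta^{s/m}+N^{-s})\sum|G_j|$.

(iii) By (i), $|G|^N_{(N)}\le1+o(1)$. So for $0<h\le N/2$,
$$|G_j|\,|e^{2\pi ihu_N(j)}-1|^m\le\omega^N(G,h)\le Ch^s.$$
For $j\neq0$ we may take $h=1/(2|u_N(j)|)$, which yields $|G_j|\le C|u_N(j)|^{-s}$. Thus $G^1$ has bounded coefficients. Moreover
$$\omega^N(G-G^1,t)\le Ct^m\max_{u(j)=0,\ |j|_\infty\le J}|u_N(j)|^{m-s}=o(1)\,t^m.$$
For fixed $t_0$ this gives $|G^1|^N_{(t_0)}\le1+o(1)$, and the range $t>t_0$ adds at most $Ct_0^{-s}$. Now apply (ii) and let $t_0\to\infty$. □

### 6.2 A slowly varying filter

**Lemma 2.** *For the multiplier $Q$ of section 5.4, $|QF|_{(N)}\le(1+C/J)|F|_{(N)}$, with $C$ independent of $N$ and $J$.*

*Proof.* Let $F_j$, $j\in\mathbb Z$, be the image of $F$ under the multiplier $\chi(2^{-j}\xi)^2$, and put $c_j=2^{js}\|F_j\|_q$. By (3), $\|c\|_{\ell^r}\le C|F|_{(N)}$. Fix $t$ and put $\Gamma_t=\Gamma(J^{-1}\log(1/t))\in[0,1]$. For $|h|\le t$,
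$$\Delta_h^mQF=\Gamma_t\Delta_h^mF+\sum_j\Delta_h^m(Q-\Gamma_t)F_j.$$
On $|\xi|\asymp2^j$, after rescaling, the multiplier $Q-\Gamma_t$ has $C^2$ norm at most $C(1+|\log2^jt|)/J$. The same bound therefore holds for its action on $F_j$ in $L^q$. Bernstein's inequality gives
$$t^{-s}\omega(QF,t)\le t^{-s}\omega(F,t)+\frac CJ\sum_jc_j(1+|\log2^jt|)\min\{(2^jt)^{-s},(2^jt)^{m-s}\}.$$
Take norms in $L^r(dt/t)$ and use Young's convolution inequality. □

### 6.3 Compactness

**Lemma 3.** *Let $\alpha$ be irrational, $q<p$, $N\to\infty$, $S\to\infty$ and $\theta=\alpha N$. Let $\phi_N$ be smooth functions on $T_N$ whose derivatives of each order, including zero, are uniformly bounded in $L^q\cap L^\infty$. Suppose $|\phi_N'|_{(N)}\le A$. With $E_x$ as in (19), put*
$$\mathcal M=\{x:\|\phi_N(\cdot+\theta)-\phi_N\|_{L^2(E_x)}\le A\}.$$
*Then $\limsup\|\phi_N'\mathbb I_{\mathcal M}\|_p\le A\,\mathcal A$.*

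*Proof.* Fix $\eta>0$. The set where $|\phi_N'|\le\eta$ contributes at most $C\eta^{p-q}$ to the $p$-th power of the norm. Choose a maximal 1-separated subset $\{x_i\}$ of $\mathcal M_\eta=\mathcal M\cap\{|\phi_N'|>\eta\}$. By (18) its cardinality is bounded.

Pass to a subsequence realising the upper limit. We may assume that the cardinality is constant and non-zero, and that each distance $\operatorname{dist}(x_i+k\theta,x_{i'})$ either stays bounded or tends to infinity. Call $i$ and $i'$ equivalent if the distance is bounded for some $k$. Keep one point from each class, and label these points $x_1,\dots,x_I$.

Since $\alpha$ is irrational, for every fixed $S'$ the intervals
$$x_i+k\theta+[-S',S'],\qquad i\le I,\ |k|\le S',$$
are eventually disjoint. For $S'$ large they cover $\mathcal M_\eta$. By the Arzelà–Ascoli theorem, we may also assume that
$$\phi_N(x_i+k\theta+x)\to\phi_i(x,k)$$
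locally uniformly in $x$, together with all derivatives.

By Fatou's lemma, $\phi=(\phi_i)$ and its derivatives lie in $L^q\cap L^\infty$. Moreover $\omega(\phi',t)\le\liminf\omega(\phi_N',t)$ for each $t$, so $|\phi'|_{(\infty)}\le A$. Since $x_i\in\mathcal M$ and $S\to\infty$, we also have $\|\nabla\phi_i\|_2\le A$. Finally, the covering gives
$$\limsup\|\phi_N'\mathbb I_{\mathcal M_\eta}\|_p\le\|\phi'\|_p.$$

It remains to show $\|\phi'\|_p\le A\,\mathcal A$. We have $|\phi'|_{(\infty)}\le C(\|\phi'\|_q+\|\phi^{(m+1)}\|_q)$. So it suffices to approximate $\phi$ by compactly supported functions in the norm
$$\|\phi'\|_q+\|\phi^{(m+1)}\|_q+\|\phi'\|_p+\|\nabla\phi\|_2.$$
If $\phi\in L^2$, which is automatic for $q\le2$, smooth cut-offs do this.

If $q>2$, first replace $\phi$ by $\phi-\bar\phi$, where $\bar\phi(x,k)=H^{-1}\sum_{j=1}^H\phi(x,k+j)$. The difference is a finite combination of translates of $\nabla\phi$, so it lies in $L^2$. For $1<t<\infty$ these averages are contractions of $L^t$, and they tend to zero on compactly supported functions, hence on all of $L^t$. Thus $\bar\phi\to0$ in the displayed norm as $H\to\infty$, and we are reduced to the previous case. Letting $\eta\to0$ completes the proof. □
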